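\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\so}{\mathrm{BMO}_{\mathrm{so}}}
\newcommand{\Po}{\Pi_N^\circ}
\newcommand{\band}{\mathbf 1_{\mathcal D_N}}
\newcommand{\sP}{\mathsf P}
\newcommand{\sH}{\mathsf H}
\newcommand{\dg}{\mathsf d_N}

\title{Finite-population approximation of heterogeneous linear--quadratic mean-field control with common noise:\\ operator-norm rates and a Dini threshold}
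\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare the stochastic Riccati system of $N$ heterogeneous cooperating agents with its continuum counterpart, for a linear--quadratic model with random coefficients and additive common noise. We assume non-negative state costs, a coercive control cost, bounded local coefficients, bounded limiting kernels, and finite kernels that are bounded as operators. No regularity in the label and no estimate on the limiting solution is assumed. Let $e_N$ be the sum of $1/N$, the $L^2$ error of the local coefficients and the operator-norm error of the kernels, taken uniformly in time and in the noise. The four backward components, and the martingale integrands of the two quadratic ones, differ from their limits by $O(e_N)$, with kernels measured in operator norms. The other two integrands differ by $O(e_N\Lambda_N)$, where $\Lambda_N$ is a truncated Dini sum for the label dependence of the common-noise volatility. For the integrand of the affine component this factor is optimal in the worst case: under a prescribed modulus of continuity, $e_N\to0$ forces its convergence if and only if the modulus satisfies Dini's condition. The estimates contain the Riccati convergence theorem of Ahmed. For sampled Lipschitz data they improve its rate $N^{-1/2}$ to the optimal rate $N^{-1}$ off the diagonal band. They also apply to random graphs with degrees of at least logarithmic order, whose kernels need not converge in $L^2$.
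\end{abstract}

\section{Introduction}

When the coefficients of a linear--quadratic control problem are random, its value and its optimal feedback are determined by a backward stochastic Riccati equation \cite{Bismut,Tang}. The solution includes a martingale integrand. If the noise that drives the coefficients also drives the state, this integrand enters the equation for the affine part of the value, and hence the optimal control. This is the situation in mean-field control with common noise; see \cite{Pham}.

For populations that are not exchangeable, the agents carry labels and interact through kernels. The continuum linear--quadratic problem was solved by De Crescenzo, de Feo and Pham \cite{DDP} without common noise. De Feo and Mekkaoui \cite{DM} added common noise and random coefficients, and obtained a Riccati system with values in Hilbert spaces.

The approximation of deterministic network regulators by graphon operators goes back to Gao and Caines \cite{GC}. For exchangeable agents, convergence of the linear--quadratic problem with common noise is studied in \cite{BJ}. The order $1/N$ for the value is known in regions of regularity of nonlinear exchangeable problems \cite{CJMS}. Rates for non-exchangeable Markov decision processes with common noise are given in \cite{MP}.

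The closest work is that of Ahmed \cite{Ahmed}, whose model we adopt. It derives the exact Riccati system of the $N$-agent planner and proves its mean-square convergence, martingale integrands included, at the rate
\begin{equation}\label{eq:rN}
r_N=\eta_N+N^{-1/2}+\varepsilon_N^{\mathrm{ker}}+\varepsilon_N^\Sigma+d_N^{\mathrm{diag}}.
\end{equation}
Here $\eta_N+N^{-1/2}$ bounds the $L^2$ error of the local coefficients, and $\varepsilon_N^{\mathrm{ker}}$ bounds the $L^2$ error of the kernels. The term $\varepsilon_N^\Sigma$ bounds the error of the common-noise volatility in a stronger mixed norm, and $d_N^{\mathrm{diag}}$ is the mass of the limiting solution on the diagonal cells. The theorem requires piecewise Lipschitz data. It also requires spatial bounds on the limiting solution, which are verified there only for models with finitely many types. We know of no sharper result for this system.

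Convergence of kernels in $L^2$ is restrictive. The adjacency kernel of an Erd\H{o}s--R\'enyi graph with edge probability $1/2$ stays at $L^2$ distance $1/2$ from its limit, although it converges in operator norm. We therefore ask whether the backward system is stable in operator norm. The difficulty is that this norm has no It\^o isometry, so a small operator-valued martingale can have a large covariation with the common noise. We show that this effect occurs, and we determine its size.

Our \textbf{main contributions}, all under Assumption~\ref{ass:main}, are the following.
\begin{enumerate}
\item We prove pointwise bounds on the limiting solution (Lemma~\ref{lem:pointwise}). The spatial estimates assumed in \cite{Ahmed} follow from them, and so does $d_N^{\mathrm{diag}}=O(N^{-1/2})$.

\item We estimate the whole backward system in terms of the operator-norm error of the kernels (Theorem~\ref{thm:main}). The bounds are essential-supremum and bounded mean oscillation (BMO) bounds. They imply the rate \eqref{eq:rN}. For sampled Lipschitz data they give the rate $N^{-1}$, except for the $L^2$ mass of the kernel on the diagonal cells. For random graphs sampled from a Lipschitz graphon with density $p_N\ge N^{-1}\log N$, they give the rate $(Np_N)^{-1/2}$.

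\item Two of the integrands lose a factor $\Lambda_N\le c\log(2N)$, which is a Dini sum for the common-noise volatility. We show that for the affine integrand this loss is attained for every modulus that violates Dini's condition (Theorem~\ref{thm:lower}). That integrand can then diverge while the data and all four backward components converge.

\item Under an integrability condition on the conditional second moments of the limiting state, the optimal states and controls converge at the rate $e_N+N^{-1/2}$ and the values at the rate $e_N$, up to the error in the initial conditions (Theorem~\ref{thm:paths}). This removes the moment-dependent loss of exponent in \cite[Section~10]{Ahmed}.
\end{enumerate}

We keep three restrictions of \cite{Ahmed}: the common noise is additive, the limiting data are bounded, and the data errors are measured uniformly in the noise. From that paper we also take the rescaling of the finite system, the comparison with the off-diagonal part of the limiting kernel, and the cellwise coupling. Our main analytic tool is a continuous-time form of the logarithmic matrix Carleson embedding \cite{Katz,NTV,NPTV}. We prove it with the ``Bellman function with a parameter'' of Nazarov, Pisier, Treil and Volberg \cite{NPTV}; see also \cite{CT}. The lower bound uses random signs to produce a triangular truncation, a device known from noncommutative martingale theory \cite{JX,Mei}. Singular values of stochastic tensor integrals, which appear in its proof, are studied for another purpose in \cite{Zhao}.

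Section~\ref{sec:notations} fixes the notation, and Section~\ref{sec:problem} recalls the two control problems and their Riccati systems. The convergence theorem is proved in Section~\ref{sec:convergence} and its sharpness in Section~\ref{sec:sharp}. Section~\ref{sec:paths} deals with trajectories and values. Appendix~\ref{app:carleson} contains the proof of the Carleson embedding.

\section{Notations and functional framework}\label{sec:notations}

\begin{enumerate}
\item[$\bullet$] Labels belong to $I=[0,1]$. The state, the control and the common Brownian motion $W^0$ have dimensions $d$, $m$ and $d_0$. We write $\mathbb F^0=(\mathcal F_t^0)_{t\le T}$ for the augmented filtration of $W^0$, and $\E_t=\E[\,\cdot\mid\mathcal F_t^0]$. Martingales and progressive processes refer to $\mathbb F^0$.

\item[$\bullet$] Vectors and matrices carry the Frobenius norm $|\cdot|$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(I)$, or to the Hilbert space under discussion, and $\sH=L^2(I;\R^d)$. The norm $\|\cdot\|_\infty$ is the essential supremum in the labels.

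\item[$\bullet$] A \emph{local field} $a(u)$ is identified with its multiplication operator, and a \emph{kernel} $G(u,v)$ with its integral operator. Products are compositions, and $*$ denotes the adjoint. Thus $\|G\|_\op\le\|G\|_\HS=\|G\|_{L^2(I^2)}\le\|G\|_\infty$.

\item[$\bullet$] For $N\ge1$, let $h=1/N$ and $I_i=((i-1)h,ih]$. Vectors and arrays indexed by agents are identified with step functions on these cells. A step kernel therefore acts by $(Gx)_i=h\sum_jG_{ij}x_j$. The orthogonal projection onto step functions with $N$ cells is $\sP_N$.

\item[$\bullet$] The diagonal band is $\mathcal D_N=\bigcup_iI_i\times I_i$. For a $d\times d$ kernel we set $\Po G=G-\band G$, and we define the local field $\dg G=h^{-1}\iint_{I_i\times I_i}G$ on $I_i$. The operator $\band G$ is the direct sum of the compressions of $G$ to the cells, and $(\dg G)_i$ is its compression to the constants on $I_i$. Hence
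\begin{equation}\label{eq:band}
\|\Po G\|_\op\le2\|G\|_\op,\qquad
\|\band G\|_\op\le h\|G\|_\infty,\qquad
\|\dg G\|_\infty\le\min\{\sqrt d\,\|G\|_\op,\ h\|G\|_\infty\}.
\end{equation}

\item[$\bullet$] We write $\|X\|_{S^\infty}$ for the $dt\otimes d\mathbb P$-essential supremum of $\|X_t\|$. For kernels we specify the norm by writing $S^\infty(\op)$ or $S^\infty(\HS)$. The same notation is used for terminal data.

\item[$\bullet$] For a progressive process $Z$ in a Hilbert space,
\[
\|Z\|_\BMO^2=\sup_{t\le T}\Big\|\E_t\int_t^T\|Z_s\|^2ds\Big\|_{L^\infty(\Omega)}.
\]
For kernels this uses the Hilbert--Schmidt norm. By continuity of martingales, the same bound holds at stopping times. For operator-valued $Z$ we also use the smaller \emph{strong operator} norm
\[
\|Z\|_\so=\sup\{\|Zx\|_\BMO:\ x\text{ deterministic},\ \|x\|\le1\}.
\]

\item[$\bullet$] Integrands and common-noise volatilities have $d_0$ components. For $x\in\sH$ we write $Zx=(Z^kx)_k$, while $Z\Sigma=\sum_kZ^k\Sigma^k$. If every $Z^k$ is self-adjoint, then $\langle x,Z\Sigma\rangle=\langle Zx,\Sigma\rangle$.
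\end{enumerate}

Unless stated otherwise, $c$ denotes a constant that depends only on $T,d,m,d_0$ and on the numbers $L,c_R$ of Assumption~\ref{ass:main}.

\section{Problem formulation and backward Riccati systems}\label{sec:problem}

\paragraph{Continuum problem.}
Let $\upsilon$ be a uniform label, $\xi$ a square-integrable initial state and $W$ a real Brownian motion, with $(\upsilon,\xi)$, $W$ and $W^0$ independent. Put $\bar X_t(u)=\E[X_t\mid\mathcal F_t^0,\upsilon=u]$. With all functions of the label evaluated at $\upsilon$, the state starts from $\xi$ and solves
\[
dX_t=(A+BX+G^B\bar X+C\alpha)_t\,dt+(D+EX+G^E\bar X+F\alpha)_t\,dW_t+\Sigma_t\,dW_t^0.
\]
The value $\mathcal V(\xi)$ is the infimum, over square-integrable non-anticipative controls, of
\[
\E\Big[\int_0^T\big(X^\top QX+\langle\bar X,G^Q\bar X\rangle+(\alpha+\iota)^\top R(\alpha+\iota)\big)_t\,dt+X_T^\top HX_T+\langle\bar X_T,G^H\bar X_T\rangle\Big].
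\]

\paragraph{Finite problem.}
The finite data are step functions, marked by a superscript $N$. The agents have independent private Brownian motions $W^i$. Their state $X^N$ starts from $\xi^N$ and solves
\begin{align*}
dX_t^{i,N}={}&(A^N+B^NX^N+G^{B,N}X^N+C^N\alpha^N)_{i,t}\,dt\\
&+(D^N+E^NX^N+G^{E,N}X^N+F^N\alpha^N)_{i,t}\,dW_t^i+\Sigma_{i,t}^N\,dW_t^0.
\end{align*}
The planner observes $\xi^N$ and all the noises. Its value $\mathcal V^N(\xi^N)$ is the infimum of
\[
\E\Big[\int_0^T\!\big(\langle X^N,(Q^N+G^{Q,N})X^N\rangle+\langle\alpha^N+\iota^N,R^N(\alpha^N+\iota^N)\rangle\big)_t\,dt+\langle X_T^N,(H^N+G^{H,N})X_T^N\rangle\Big].
\]
We call $A,B,C,D,E,F,\Sigma,\iota,Q,R,H$ the local coefficients and $G^B,G^E,G^Q,G^H$ the kernels.

\begin{Assumption}[Standing conditions]\label{ass:main}
The running data are progressive and the terminal data are $\mathcal F_T^0$-measurable, jointly with the labels. There are $L,c_R>0$, independent of $N$, such that:
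\begin{enumerate}
\item[(i)] All finite and continuum local coefficients are bounded by $L$.
\item[(ii)] The continuum kernels satisfy $\|G\|_\infty\le L$, and the finite kernels satisfy $\|G^N\|_\op\le L$.
\item[(iii)] The operators $Q$, $H$, $Q+G^Q$, $H+G^H$ and $R-c_RI_m$ are self-adjoint and non-negative, and so are their finite counterparts.
\item[(iv)] The continuum processes $A,D,\Sigma,\iota,Q,R,G^B,G^E,G^Q$ have $L^2$-continuous paths.
\end{enumerate}
\end{Assumption}

Condition (iv) is used only to quote the solvability result below.

\paragraph{Drivers.}
For a non-negative local field $k$, a self-adjoint kernel $\bar k$ and $y\in\sH$, define the gains
\[
O=R+F^\top kF,\quad U=C^\top k+F^\top kE,\quad V=C^\top\bar k+F^\top kG^E,\quad\Gamma=C^\top y+F^\top kD+R\iota.
\]
With $\Phi=kG^B+\bar kB+\bar kG^B+E^\top kG^E-U^\top O^{-1}V$, define
\begin{align*}
f(k)&=Q+B^\top k+kB+E^\top kE-U^\top O^{-1}U,\\
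\Psi(k,\bar k)&=G^Q+\Phi+\Phi^*+(G^E)^*kG^E-V^*O^{-1}V,\\
g(k,\bar k,y)&=(k+\bar k)A+(E+G^E)^*kD+(B+G^B)^*y-(U+V)^*O^{-1}\Gamma,\\
\ell(k,\bar k,y)&=\langle D,kD\rangle+\langle\Sigma,(k+\bar k)\Sigma\rangle+2\langle A,y\rangle+\langle\iota,R\iota\rangle-\langle\Gamma,O^{-1}\Gamma\rangle.
\end{align*}
Without arguments, these symbols are evaluated at $(K,\bar K,Y)$. With a superscript $N$, they are formed from the finite data and evaluated at $(K^N,\bar K^N,Y^N)$. The continuum system is
\begin{equation}\label{eq:cont}
\left\{\begin{aligned}
-dK&=f\,dt-Z^KdW^0,&K_T&=H,\\
-d\bar K&=\Psi\,dt-Z^{\bar K}dW^0,&\bar K_T&=G^H,\\
-dY&=\big[g+(Z^K+Z^{\bar K})\Sigma\big]dt-Z^YdW^0,&Y_T&=0,\\
-d\lambda&=\big[\ell+2\langle Z^Y,\Sigma\rangle\big]dt-Z^\lambda dW^0,&\lambda_T&=0,
\end{aligned}\right.
\end{equation}
and the finite system is
\begin{equation}\label{eq:fin}
\left\{\begin{aligned}
-dK^N&=\big[f^N+\dg\Psi^N\big]dt-Z^{K,N}dW^0,&K_T^N&=H^N+\dg G^{H,N},\\
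-d\bar K^N&=\Po\Psi^Ndt-Z^{\bar K,N}dW^0,&\bar K_T^N&=\Po G^{H,N},\\
-dY^N&=\big[g^N+(Z^{K,N}+Z^{\bar K,N})\Sigma^N\big]dt-Z^{Y,N}dW^0,&Y_T^N&=0,\\
-dq^N&=\big[\ell^N+2\langle Z^{Y,N},\Sigma^N\rangle\big]dt-Z^{q,N}dW^0,&q_T^N&=0.
\end{aligned}\right.
\end{equation}

\begin{Proposition}[Solvability and verification; {\cite[Sections~6--8]{Ahmed}}, after \cite{Tang,DM}]\label{prop:known}
Under Assumption~\ref{ass:main}, each of \eqref{eq:cont} and \eqref{eq:fin} has a unique solution with the following properties. The first three components are continuous in $L^2$, with square-integrable suprema and integrands. The last is the conditional expectation of the integral of its driver. The kernels $\bar K,\bar K^N$ are self-adjoint, and
\begin{equation}\label{eq:apriori}
0\preceq K,\ K^N\preceq cI_d,\qquad\|\bar K\|_{S^\infty(\op)}+\|\bar K^N\|_{S^\infty(\op)}\le c.
\end{equation}
The optimal controls are $\alpha=-O^{-1}(UX+V\bar X+\Gamma)$ and $\alpha^N=-(O^N)^{-1}((U^N+V^N)X^N+\Gamma^N)$. The values are
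\begin{align*}
\mathcal V(\xi)&=\E[\xi^\top K_0(\upsilon)\xi]+\langle\bar X_0,\bar K_0\bar X_0\rangle+2\langle Y_0,\bar X_0\rangle+\lambda_0,\\
\mathcal V^N(\xi^N)&=\E\big[\langle\xi^N,(K_0^N+\bar K_0^N)\xi^N\rangle+2\langle Y_0^N,\xi^N\rangle\big]+q_0^N.
\end{align*}
\end{Proposition}

\begin{Remark}
System \eqref{eq:fin} is the usual Riccati system $(P^N,p^N,q^N)$ on $\R^{Nd}$, written with $P_{ii}^N=hK_i^N$, $P_{ij}^N=h^2\bar K_{ij}^N$ for $i\ne j$, and $p_i^N=hY_i^N$. Indeed, only the diagonal blocks of $P^N$ enter the It\^o terms of the private noises. The driver of $h^{-1}P^N$ is therefore $f^N+\Psi^N$, and \eqref{eq:fin} splits it into diagonal and off-diagonal blocks.

The uniformity in \eqref{eq:apriori} needs only operator bounds. When $A,D,\Sigma,\iota$ are removed, the value at a deterministic profile $x$ is $\langle x,(K_t+\bar K_t)x\rangle$. It lies between $0$ and the cost of the zero control, which is at most $c\|x\|^2$ by Gr\"onwall's lemma. The same argument bounds $K(u)$, which is the value matrix of one agent without interaction. It also bounds $h^{-1}P^N$, and hence its diagonal blocks $K_i^N$.
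\end{Remark}

\section{Discrete-to-continuum convergence of the Riccati systems}\label{sec:convergence}

Assumption~\ref{ass:main} is in force throughout this section. We define the error rates in \S\ref{sub:rates} and bound the limiting solution pointwise in \S\ref{sub:apriori}. In \S\ref{sub:bracket} we estimate the covariation of an operator-valued martingale with the common noise. The convergence theorem is proved in \S\ref{sub:main}.

\subsection{Setup and error rates}\label{sub:rates}

\begin{Definition}[Error rates]\label{def:rates}
Summing over the local coefficients $a$ and over the kernels $G$, set
\[
\delta_N=\sum_a\|a^N-a\|_{S^\infty},\qquad
\varepsilon_N^\bullet=\sum_G\|G^N-G\|_{S^\infty(\bullet)},\quad\bullet\in\{\op,\HS\}.
\]
The two aggregate rates are
\[
e_N=\delta_N+\varepsilon_N^\op+h,\qquad\widehat e_N=\delta_N+\varepsilon_N^\HS+h\ \ge\ e_N.
\]
The \emph{label modulus} of a process $\sigma$ is the non-increasing sequence $\omega_j(\sigma)=\|\sigma-\sP_{2^j}\sigma\|_{S^\infty}$, $j\ge0$. The \emph{Dini factor} is
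\[
\Lambda_N=1+\sum_{0\le j\le\log_2(\widehat e_N/e_N)}\omega_j(\Sigma^N).
\]
\end{Definition}

The rate $\widehat e_N$ need not vanish, or even stay bounded. We always have $h\le e_N\le c$. Since the finite kernels have rank at most $Nd$, we also have $\widehat e_N\le c\sqrt N$. Together with $\omega_j(\Sigma^N)\le L$, this gives
\begin{equation}\label{eq:Lambda}
\Lambda_N\le c\Big(1+\log\frac{\widehat e_N}{e_N}\Big)\le c\log(2N),\qquad e_N\Lambda_N\le c\,\widehat e_N.
\end{equation}
Since $\omega_j(\Sigma^N)\le\omega_j(\Sigma)+\|\Sigma^N-\Sigma\|_{S^\infty}$, we have in addition
\begin{equation}\label{eq:Lambda2}
\Lambda_N\le1+\sum_{j\ge0}\omega_j(\Sigma)+c\,\|\Sigma^N-\Sigma\|_{S^\infty}\log(2N).
\end{equation}

\subsection{A priori bounds}\label{sub:apriori}

We first collect three standard facts.

\begin{Lemma}[Conditional estimates]\label{lem:tools}
\leavevmode
\begin{enumerate}
\item[\textup{(a)}] Let $x\ge0$ be progressive and $dt\otimes d\mathbb P$-integrable. If $x_t\le a+c\,\E_t\int_t^Tx_s\,ds$ with a constant $a$, then $x_t\le ae^{cT}$.
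\item[\textup{(b)}] If $-dX=\phi\,dt-Z\,dW^0$ in a Hilbert space and $Z$ is square-integrable, then
\[
\E_t\int_t^T\|Z_s\|^2ds=\E_t\Big\|X_T-X_t+\int_t^T\phi_s\,ds\Big\|^2.
\]
\item[\textup{(c)}] Let $\gamma,\beta\ge0$ be progressive, with $\|\gamma\|_\BMO\le b$ and $\beta$ bounded. Let $x$ be a square-integrable Hilbert-valued martingale on $[t,T]$. Then
\[
\E_t\int_t^T\gamma_s^2\|x_s\|^2ds\le4b^2\,\E_t\|x_T\|^2,\qquad
\E_t\Big(\int_t^T\gamma_s\beta_s\,ds\Big)^2\le4b^2\,\E_t\int_t^T\beta_s^2ds.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Item (a) follows by iteration, and (b) is It\^o's isometry. For (c), let $\tau_a=\inf\{s\ge t:\|x_s\|^2>a\}\wedge T$. Then
\[
\int_t^T\gamma_s^2\|x_s\|^2ds\le\int_0^\infty\mathbf 1_{\{\tau_a<T\}}\int_{\tau_a}^T\gamma_s^2\,ds\,da.
\]
The conditional expectation of the right-hand side is at most $b^2\E_t\sup_s\|x_s\|^2$, and Doob's inequality gives the first bound. For the second, take $x_s=\E_s\int_t^T\gamma_r\beta_r\,dr$. Then $\E_tx_T^2=\E_t\int_t^T\gamma_sx_s\beta_s\,ds$, and we apply Cauchy--Schwarz and the first bound.
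\end{proof}

After expanding $V$, the driver $\Psi(k,\bar k)$ is a finite sum of monomials
\begin{equation}\label{eq:monomial}
a_0G_1a_1\qquad\text{or}\qquad a_0G_1a_1G_2a_2.
\end{equation}
Each $G_j$ is one of $\bar k,G^B,G^E,G^Q$ or its adjoint. Each $a_j$ is, up to sign, a product of local coefficients, their transposes, $k$ and $O^{-1}$. Along both solutions the $a_j$ are bounded, by \eqref{eq:apriori} and $O,O^N\succeq c_RI_m$.

\begin{Lemma}[Pointwise bounds on the limiting solution]\label{lem:pointwise}
For almost all $u,v\in I$, we have $|\bar K_t(u,v)|+|Y_t(u)|\le c$ almost everywhere, and
\[
\|Z^K(u)\|_\BMO+\|Z^{\bar K}(u,v)\|_\BMO+\|Z^Y\|_\BMO\le c.
\]
Consequently,
\begin{equation}\label{eq:bandmass}
\begin{aligned}
\|\band\bar K\|_{S^\infty(\op)}+\|\band Z^{\bar K}\|_\so&\le ch,\\
\|\band\bar K\|_{S^\infty(\HS)}+\|\band Z^{\bar K}\|_\BMO&\le c\sqrt h.
\end{aligned}
\end{equation}
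\end{Lemma}

\begin{proof}
By the stochastic Fubini theorem, the equations in \eqref{eq:cont} hold separately for almost every label or pair of labels.

\smallskip
\noindent\textit{Step 1: rows.} Let $\rho_t(u)=\|\bar K_t(u,\cdot)\|$. For a bounded operator $S$, the row $u$ of $G_1S$ has norm at most $\|G_1(u,\cdot)\|\,\|S\|_\op$. Hence \eqref{eq:monomial} and \eqref{eq:apriori} give $\|\Psi_t(u,\cdot)\|\le c(1+\rho_t(u))$. Thus
\[
\rho_t(u)\le L+c\,\E_t\int_t^T(1+\rho_s(u))\,ds,
\]
and $\rho\le c$ by Lemma~\ref{lem:tools}(a). The columns satisfy the same bound, by self-adjointness.

\smallskip
\noindent\textit{Step 2: entries.} By Step~1 and Cauchy--Schwarz, the monomials with two kernels are bounded pointwise. Therefore $|\Psi_t(u,v)|\le c(1+|\bar K_t(u,v)|)$, and Lemma~\ref{lem:tools}(a) bounds $\bar K(u,v)$. Now $K(u)$ and $\bar K(u,v)$ are bounded and have bounded drivers. Lemma~\ref{lem:tools}(b) bounds their integrands in BMO.

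\smallskip
\noindent\textit{Step 3: affine component.} We have
\[
|((Z^K+Z^{\bar K})\Sigma)(u)|\le c\big(|Z^K(u)|+\|Z^{\bar K}(u,\cdot)\|\big),\qquad
|g(u)|\le c\big(1+|Y(u)|+\|Y\|\big).
\]
The first quantity has BMO norm at most $c$, uniformly in $u$. We apply Lemma~\ref{lem:tools}(a) to $\|Y_t\|$ and then to $|Y_t(u)|$. Lemma~\ref{lem:tools}(b) then bounds $Z^Y$.

\smallskip
\noindent\textit{Step 4: diagonal band.} The second line of \eqref{eq:bandmass} holds because $\mathcal D_N$ has measure $h$. The first line follows from \eqref{eq:band} and from
\[
\|(\band Z^{\bar K})x\|^2\le\sum_i\|x\mathbf 1_{I_i}\|^2\iint_{I_i\times I_i}|Z^{\bar K}|^2.\qedhere
\]
\end{proof}

\subsection{Covariation with the common noise}\label{sub:bracket}

The next lemma is the version of the logarithmic Carleson embedding of \cite{Katz,NTV,NPTV} that we need. The ratio $b/\mu$ plays the role of the dimension.

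\begin{Lemma}[Operator Carleson embedding]\label{lem:carleson}
Let $\zeta$ be a progressive process of Hilbert--Schmidt operators between two separable Hilbert spaces, with $\|\zeta\|_\so\le\mu$ and $\|\zeta\|_\BMO\le b$. For every integer $n\ge1$ and every square-integrable martingale $x$,
\[
\Big(\E\int_0^T\|\zeta_sx_s\|^2ds\Big)^{1/2}\le(\pi n\mu+2^{1-n}b)\,(\E\|x_T\|^2)^{1/2}.
\]
\end{Lemma}

\begin{proof}
See Appendix~\ref{app:carleson}.
\end{proof}

\begin{Lemma}[Dini estimate for the covariation]\label{lem:dini}
Let $\zeta=(\zeta^k)_{k\le d_0}$ be progressive self-adjoint kernels with $\|\zeta\|_\so\le\mu$ and $\|\zeta\|_\BMO\le b$, where $0<\mu\le b$. Let $\sigma$ be progressive in $\sH^{d_0}$, with $\|\sigma\|_{S^\infty}\le L$. Then, for every $t$,
\[
\Big(\E_t\Big\|\int_t^T\zeta_s\sigma_s\,ds\Big\|^2\Big)^{1/2}\le c\mu\Big(1+\sum_{0\le j\le\log_2(b/\mu)}\omega_j(\sigma)\Big).
\]
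\end{Lemma}

\begin{proof}
Let $\sP$ be a deterministic orthogonal projection of $\sH$, and let $\tau=\sP\tau$ be a bounded progressive process in $\sH^{d_0}$. Denote by $\kappa(\sP)$ the best constant in the embedding of Lemma~\ref{lem:carleson} for $\sP\zeta:\sH\to\sH^{d_0}$. Fix $S\in\mathcal F_t^0$, and set $x_T=\mathbf 1_S\int_t^T\zeta_s\tau_s\,ds$ and $x_s=\E_sx_T$. Then
\[
\E\|x_T\|^2=\E\int_t^T\langle\sP\zeta_sx_s,\mathbf 1_S\tau_s\rangle\,ds
\le\kappa(\sP)\,(\E\|x_T\|^2)^{1/2}\sqrt{T\,\mathbb P(S)}\,\|\tau\|_{S^\infty}.
\]
As $S$ is arbitrary,
\begin{equation}\label{eq:dual}
\Big(\E_t\Big\|\int_t^T\zeta_s\tau_s\,ds\Big\|^2\Big)^{1/2}\le\sqrt T\,\kappa(\sP)\,\|\tau\|_{S^\infty}.
\end{equation}

Let $\nu=\lfloor\log_2(b/\mu)\rfloor+1$. Lemma~\ref{lem:carleson} with $n=\nu$ gives $\kappa(\mathrm{Id})\le c\nu\mu$. For $j\ge1$, self-adjointness gives $\|\sP_{2^j}\zeta^k\|_\HS=\|\zeta^k\sP_{2^j}\|_\HS$. Summing over an orthonormal basis of the range of $\sP_{2^j}$, we obtain $\|\sP_{2^j}\zeta\|_\BMO^2\le d2^j\mu^2$. Lemma~\ref{lem:carleson} with $n=j$ now gives $\kappa(\sP_{2^j})\le cj\mu$.

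Choose $p\ge0$ with $2^p\le\nu<2^{p+1}$. Put $\sigma^{(i)}=\sP_{2^{2^i}}\sigma$ and write
\[
\sigma=\sigma^{(0)}+\sum_{i=0}^{p-1}(\sigma^{(i+1)}-\sigma^{(i)})+(\sigma-\sigma^{(p)}).
\]
These terms have $S^\infty$ norms at most $L$, $\omega_{2^i}(\sigma)$ and $\omega_{2^p}(\sigma)$, respectively. Applying \eqref{eq:dual} to each of them gives the bound $c\mu(1+\sum_{i=0}^p2^i\omega_{2^i}(\sigma))$. Since $\omega_j(\sigma)$ is non-increasing, the last sum is at most $2\sum_{j=0}^{2^p-1}\omega_j(\sigma)$. Finally, $2^p-1\le\log_2(b/\mu)$.
\end{proof}

\subsection{Stability of the drivers and convergence of the Riccati systems}\label{sub:main}

The symbol $\Delta$ denotes a finite quantity minus its continuum counterpart. In particular, $\Delta q=q^N-\lambda$ and $\Delta Z^q=Z^{q,N}-Z^\lambda$. We also put
\[
J=\bar K^N-\Po\bar K,\qquad\zeta=Z^{\bar K,N}-\Po Z^{\bar K}.
\]
These kernels are self-adjoint, and
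\begin{equation}\label{eq:J}
-dJ=\Po\Delta\Psi\,dt-\zeta\,dW^0,\qquad J_T=\Po\Delta G^H.
\end{equation}

\begin{Lemma}[Stability of the drivers]\label{lem:drivers}
For $\bullet\in\{\op,\HS\}$, the following estimates hold $dt\otimes d\mathbb P$-a.e.:
\begin{align}
\|\Delta f+\dg\Psi^N\|&\le c\big(e_N+\|\Delta K\|+\|J\|_\op\big),\label{eq:D1}\\
\|\Po\Delta\Psi\|_\bullet&\le c\big(\delta_N+\varepsilon_N^\bullet+h+\|\Delta K\|+\|J\|_\bullet\big),\label{eq:D2}\\
\|\Delta g\|+\frac{|\Delta\ell|}{1+\|Y^N\|}&\le c\big(e_N+\|\Delta K\|+\|J\|_\op+\|\Delta Y\|\big).\label{eq:D3}
\end{align}
\end{Lemma}

\begin{proof}
By the identity $(O^N)^{-1}-O^{-1}=-(O^N)^{-1}(\Delta O)O^{-1}$, every product $a$ of local factors satisfies
\begin{equation}\label{eq:local}
\|\Delta a\|\le c(\delta_N+\|\Delta K\|).
\end{equation}
The same bound follows for $\Delta f$.

\smallskip
\noindent\textit{Step 1: comparison with the truncated limit.} Let $\Psi^\circ=\Psi(K,\Po\bar K)$. By Lemma~\ref{lem:pointwise}, $\|\Psi^\circ\|_\infty\le c$. We pass from $\Psi^N$ to $\Psi^\circ$ by changing one factor of \eqref{eq:monomial} at a time, starting with the kernels. All factors are bounded operators, so changing a kernel costs at most $c(\varepsilon_N^\bullet+\|J\|_\bullet)$.

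We then change the local factors. At this stage each of them is adjacent to a pointwise bounded kernel $G$, and both $\|(\Delta a)G\|_\HS$ and $\|G\Delta a\|_\HS$ are at most $\|\Delta a\|\,\|G\|_\infty$. By \eqref{eq:local},
\begin{equation}\label{eq:Psi0}
\|\Psi^N-\Psi^\circ\|_\bullet\le c\big(\delta_N+\varepsilon_N^\bullet+\|\Delta K\|+\|J\|_\bullet\big).
\end{equation}
By \eqref{eq:band}, $\|\dg\Psi^N\|_\infty\le\sqrt d\,\|\Psi^N-\Psi^\circ\|_\op+h\|\Psi^\circ\|_\infty$. This proves \eqref{eq:D1}.

\smallskip
\noindent\textit{Step 2: restoring the band.} The difference $\Psi-\Psi^\circ$ is a sum of monomials in which one kernel is $\band\bar K$ and all factors are pointwise bounded. If this is the only kernel, the monomial is supported in $\mathcal D_N$, and $\Po$ removes it. If there are two kernels, the intermediate label is integrated over a single cell, so the monomial is pointwise at most $ch$. Hence $\|\Po(\Psi-\Psi^\circ)\|_\infty\le ch$. With \eqref{eq:Psi0} and \eqref{eq:band}, this proves \eqref{eq:D2}.

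\smallskip
\noindent\textit{Step 3: affine and scalar drivers.} Consider an expression $S_1\cdots S_rx$, where each $S_i$ is a local factor or a kernel, and $x$ is one of $A,D,\iota,Y,\Sigma^k$. Its finite-minus-continuum difference is
\[
\sum_{i=1}^rS_1^N\cdots S_{i-1}^N(\Delta S_i)S_{i+1}\cdots S_rx+S_1^N\cdots S_r^N\Delta x.
\]
The function $S_{i+1}\cdots S_rx$ is pointwise bounded, by Lemma~\ref{lem:pointwise}. The $i$-th term therefore has norm at most $c\|\Delta S_i\|$ if $S_i$ is local, and at most $c\|\Delta S_i\|_\op$ if $S_i$ is a kernel. Moreover, $\|\Delta\bar K\|_\op\le\|J\|_\op+ch$. Now $g$ is a sum of such expressions, and $\ell$ is a sum of inner products of two of them. Their finite versions have norm at most $c(1+\|Y^N\|)$. This proves \eqref{eq:D3}.
\end{proof}

We now come to the main result.

\begin{Theorem}[Convergence of the Riccati systems]\label{thm:main}
Under Assumption~\ref{ass:main}, for every $N\ge1$,
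\begin{align}
\|K^N-K\|_{S^\infty}+\|\bar K^N-\bar K\|_{S^\infty(\op)}+\|Y^N-Y\|_{S^\infty}+\|q^N-\lambda\|_{S^\infty}&\le c\,e_N,\label{eq:T1}\\
\|Z^{K,N}-Z^K\|_\BMO+\|Z^{\bar K,N}-Z^{\bar K}\|_\so&\le c\,e_N,\label{eq:T2}\\
\|Z^{Y,N}-Z^Y\|_\BMO+\|Z^{q,N}-Z^\lambda\|_\BMO&\le c\,e_N\Lambda_N.\label{eq:T3}
\end{align}
In the Hilbert--Schmidt norm,
\begin{align}
\|\bar K^N-\Po\bar K\|_{S^\infty(\HS)}+\|Z^{\bar K,N}-\Po Z^{\bar K}\|_\BMO&\le c\,\widehat e_N,\label{eq:T4}\\
\|\bar K^N-\bar K\|_{S^\infty(\HS)}+\|Z^{\bar K,N}-Z^{\bar K}\|_\BMO&\le c\,(\widehat e_N+N^{-1/2}).\label{eq:T5}
\end{align}
\end{Theorem}

\begin{proof}
\noindent\textit{Step 1: quadratic components.} Let $x_t=\|\Delta K_t\|+\|J_t\|_\op$. By \eqref{eq:band},
\[
\|\dg G^{H,N}\|_\infty\le\sqrt d\,\varepsilon_N^\op+Lh,\qquad\|J_T\|_\op\le2\varepsilon_N^\op,
\]
so $x_T\le ce_N$. We represent $\Delta K_t$ and $J_t$ as conditional expectations and use Jensen's inequality, \eqref{eq:D1} and \eqref{eq:D2}. This gives $x_t\le ce_N+c\,\E_t\int_t^Tx_s\,ds$, and hence $x_t\le ce_N$ by Lemma~\ref{lem:tools}(a). The same argument, with \eqref{eq:D2} for $\bullet=\HS$, gives $\|J_t\|_\HS\le c\,\widehat e_N$. Inserting these bounds in Lemma~\ref{lem:drivers}, we obtain
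\begin{equation}\label{eq:smalldrivers}
\|\Delta f+\dg\Psi^N\|+\|\Po\Delta\Psi\|_\op\le ce_N,\qquad\|\Po\Delta\Psi\|_\HS\le c\,\widehat e_N.
\end{equation}
We now apply Lemma~\ref{lem:tools}(b) to $\Delta K$, to $Jx$ for a deterministic $x\in\sH$, and to $J$. This gives
\begin{equation}\label{eq:zeta}
\|\Delta Z^K\|_\BMO\le ce_N,\qquad\|\zeta\|_\so\le ce_N,\qquad\|\zeta\|_\BMO\le c\,\widehat e_N.
\end{equation}
Together with \eqref{eq:bandmass}, these estimates prove \eqref{eq:T2}, \eqref{eq:T4}, \eqref{eq:T5} and the first two bounds in \eqref{eq:T1}.

\medskip
\noindent\textit{Step 2: affine component.} Since $Z^{\bar K,N}=\zeta+Z^{\bar K}-\band Z^{\bar K}$, we have
\begin{equation}\label{eq:DY}
-d\Delta Y=\big[\Delta g+\psi+Z^K\Delta\Sigma+\zeta\Sigma^N\big]dt-\Delta Z^YdW^0,\qquad\Delta Y_T=0,
\end{equation}
where $\psi=\Delta Z^K\Sigma^N+Z^{\bar K}\Delta\Sigma-(\band Z^{\bar K})\Sigma^N$. The function $\Sigma^N$ is bounded, and Cauchy--Schwarz on each cell gives
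\[
\|\psi\|\le L\|\Delta Z^K\|+\delta_N\|Z^{\bar K}\|_\HS+L\sqrt h\,\|\band Z^{\bar K}\|_\HS.
\]
By \eqref{eq:zeta} and Lemma~\ref{lem:pointwise}, $\|\psi\|_\BMO\le ce_N$.

The last two source terms in \eqref{eq:DY} are estimated only after conditioning. Let $x\in\sH$ be a deterministic unit vector. Lemma~\ref{lem:pointwise} gives $\|Z^Kx\|_\BMO\le c$. Therefore
\[
\Big|\Big\langle x,\E_t\int_t^T(Z^K\Delta\Sigma+\zeta\Sigma^N)\,ds\Big\rangle\Big|
\le\E_t\int_t^T\big(\delta_N\|Z^Kx\|+L\|\zeta x\|\big)ds\le ce_N.
\]
Letting $x$ range over a countable dense subset of the unit sphere, we see that the conditional expectation on the left has norm at most $ce_N$. By \eqref{eq:DY} and \eqref{eq:D3},
\[
\|\Delta Y_t\|\le ce_N+c\,\E_t\int_t^T\|\Delta Y_s\|\,ds.
\]
Thus $\|\Delta Y\|_{S^\infty}\le ce_N$, and in particular $\|Y^N\|_{S^\infty}\le c$. With $\varphi=\Delta g+\psi$, it follows that
\begin{equation}\label{eq:phi}
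\|\varphi\|_\BMO+\|\Delta\ell\|_{S^\infty}\le ce_N.
\end{equation}

\medskip
\noindent\textit{Step 3: scalar component.} We have
\begin{equation}\label{eq:Dq}
-d\Delta q=\big[\Delta\ell+2\langle Z^Y,\Delta\Sigma\rangle+2\langle\Delta Z^Y,\Sigma^N\rangle\big]dt-\Delta Z^qdW^0,\qquad\Delta q_T=0.
\end{equation}
The first two terms of the driver have BMO norm at most $ce_N$. For the third, fix $t$ and let $M_s=\int_t^s\Sigma_r^NdW_r^0$. This martingale has moments of all orders, and $\E_t|M_T(u)|^2\le L^2T$ for every $u$. The stochastic integrals in the two applications of It\^o's formula below are therefore martingales. The formula for $\langle\Delta Y,M\rangle$ gives
\begin{equation}\label{eq:ibp}
\E_t\int_t^T\langle\Delta Z^Y,\Sigma^N\rangle\,ds=\E_t\int_t^T\langle M,\varphi+Z^K\Delta\Sigma+\zeta\Sigma^N\rangle\,ds.
\end{equation}
The term containing $\varphi$ is at most $ce_N$ in absolute value. Lemma~\ref{lem:tools}(c), applied for each label, gives $\E_t\int_t^T\|Z^KM\|^2ds\le c$. The term containing $Z^K$ is thus at most $c\delta_N$ in absolute value. For the last term, It\^o's formula for $\langle M,JM\rangle$ and \eqref{eq:J} give
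\[
2\,\E_t\int_t^T\langle M,\zeta\Sigma^N\rangle\,ds
=\E_t\Big[\langle M_T,J_TM_T\rangle+\int_t^T\big(\langle M,(\Po\Delta\Psi)M\rangle-\langle\Sigma^N,J\Sigma^N\rangle\big)ds\Big].
\]
The right-hand side involves only operator norms. By Step~1, its absolute value is at most $ce_N$. Hence \eqref{eq:ibp} is $O(e_N)$, and \eqref{eq:Dq} gives $|\Delta q_t|\le ce_N$. This completes the proof of \eqref{eq:T1}.

\medskip
\noindent\textit{Step 4: remaining integrands.} The second inequality of Lemma~\ref{lem:tools}(c), applied for each label, gives
\[
\E_t\Big\|\int_t^TZ^K\Delta\Sigma\,ds\Big\|^2\le c\,\E_t\int_t^T\|\Delta\Sigma\|^2ds\le c\,\delta_N^2.
\]
By \eqref{eq:zeta}, Lemma~\ref{lem:dini} applies with $\mu=ce_N$ and $b=c\,\widehat e_N$, for the same constant $c$. It yields
\[
\E_t\Big\|\int_t^T\zeta\Sigma^Nds\Big\|^2\le c\,(e_N\Lambda_N)^2.
\]
Lemma~\ref{lem:tools}(b), applied to \eqref{eq:DY}, now gives $\|\Delta Z^Y\|_\BMO\le ce_N\Lambda_N$. The driver of \eqref{eq:Dq} then has BMO norm at most $ce_N\Lambda_N$. In particular, $\Delta Z^q$ is square-integrable, and Lemma~\ref{lem:tools}(b) gives the same bound for it. This proves \eqref{eq:T3}.
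\end{proof}

\begin{Remark}[Comparison with the rate $r_N$]
The hypotheses of the convergence theorem in \cite[Section~8]{Ahmed} imply Assumption~\ref{ass:main}. They also give
\[
\widehat e_N+N^{-1/2}\le c\,(\eta_N+N^{-1/2}+\varepsilon_N^{\mathrm{ker}}+\varepsilon_N^\Sigma)\le c\,r_N.
\]
By \eqref{eq:Lambda}, Theorem~\ref{thm:main} therefore contains that theorem. Its conditions on Lipschitz regularity, on the limiting solution and on the mixed norm of $\Delta\Sigma$ are not needed.
\end{Remark}

\begin{Corollary}[Sampled data and cut-norm convergence]\label{cor:sampled}
Let Assumption~\ref{ass:main} hold.
\begin{enumerate}
\item[\textup{(i)}] Suppose that the data are Lipschitz in the labels on the blocks of a fixed finite partition of $I$ into intervals $(a,b]$, uniformly in time and in the noise. Suppose that the endpoints of the blocks are grid points and that the finite data are sampled at the points $i/N$. Then the left-hand sides of \eqref{eq:T1}--\eqref{eq:T4} are $O(N^{-1})$.
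\item[\textup{(ii)}] If $\sup_N\varepsilon_N^\HS<\infty$, the left-hand side of \eqref{eq:T3} is $O(e_N\log(2+1/e_N))$. In particular, suppose that $\delta_N\to0$ and that the finite kernels are uniformly bounded and converge in cut norm, uniformly in time and in the noise. Then the left-hand sides of \eqref{eq:T1}--\eqref{eq:T3} tend to zero.
\end{enumerate}
\end{Corollary}

\begin{proof}
In (i) we have $\widehat e_N=O(h)$. Both rates then follow from \eqref{eq:Lambda}. For the last assertion, Riesz--Thorin interpolation between $L^\infty\to L^1$ and $L^1\to L^\infty$ gives $\|G\|_\op^2\le c\|G\|_\infty\|G\|_\square$, where $\|G\|_\square=\sup_{S,S'}|\iint_{S\times S'}G|$.
\end{proof}

We next consider random graphs. Let $w:I^2\to[0,1]$ be symmetric and Lipschitz, and let $N^{-1}\log N\le p_N\le1$. Join each pair of distinct agents $i,j$ with probability $p_Nw(i/N,j/N)$, independently of the other pairs and of the noises. Let $w^N$ be the step kernel of the adjacency matrix, divided by $p_N$. The graph is fixed before the control problem is solved. Given local fields $\bar B,\bar E,\Theta$, take
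\[
\begin{gathered}
G^B=\bar Bw,\qquad G^E=\bar Ew,\\
Q+G^Q=(1-\Theta w)^*Q(1-\Theta w),\qquad H+G^H=(1-\Theta_Tw)^*H(1-\Theta_Tw).
\end{gathered}
\]
The finite kernels are defined by the same formulas, with $w^N$ in place of $w$ and with all local fields sampled at the points $i/N$.

\begin{Corollary}[Dense and sparse random graphs]\label{cor:graphs}
In this model, suppose that the continuum data satisfy Assumption~\ref{ass:main}. Suppose also that the local coefficients and $\bar B,\bar E,\Theta$ are progressive, bounded and uniformly Lipschitz in the label. Then, for almost every sequence of graphs, the left-hand sides of \eqref{eq:T1}--\eqref{eq:T3} are $O((Np_N)^{-1/2})$.
\end{Corollary}

\begin{proof}
Let $\mathbf a$ be the adjacency matrix. Its edges are independent with probabilities at most $p_N$, and $Np_N\ge\log N$. Under these conditions, \cite[Theorem~5.2]{LR} bounds the spectral norm of $\mathbf a-\E\mathbf a$ by $c\sqrt{Np_N}$, with probability at least $1-N^{-2}$. By Borel--Cantelli, $\|w^N-\E w^N\|_\op\le c(Np_N)^{-1/2}$ for all large $N$. Lipschitz continuity and \eqref{eq:band} give $\|\E w^N-w\|_\op=O(h)$, and the local errors are pointwise $O(h)$. Hence Assumption~\ref{ass:main} holds for large $N$, and $e_N=O((Np_N)^{-1/2})$. Finally, $\omega_j(\Sigma)=O(2^{-j})$, so $\Lambda_N=O(1)$ by \eqref{eq:Lambda2}.
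\end{proof}

\section{Sharpness of the rates}\label{sec:sharp}

\subsection{The population term and the diagonal band}

\begin{Proposition}[Sharpness of $N^{-1}$ and $N^{-1/2}$]\label{prop:h}
There is a model with constant coefficients for which $e_N=\widehat e_N=N^{-1}$ and
\[
\|K_t^N-K_t\|=\|\bar K_t^N-\bar K_t\|_\op=N^{-1},\qquad q_0^N-\lambda_0=TN^{-1},\qquad\|\bar K_t^N-\bar K_t\|_\HS=N^{-1/2}.
\]
\end{Proposition}

\begin{proof}
Take $d=m=1$ and $D=R=H=G^H=1$ in both problems, with all other data zero. Then $K=\bar K=1$ and $\lambda_t=T-t$. On the other hand, $K^N=1+h$, $\bar K^N=1-\band$ and $q_t^N=(1+h)(T-t)$.
\end{proof}

Thus the term $N^{-1}$ in $e_N$ and the term $N^{-1/2}$ in \eqref{eq:T5} are both necessary. By \eqref{eq:T4}, the latter is due only to the convention that $\bar K^N$ vanishes on $\mathcal D_N$.

\subsection{The Dini factor}

\begin{Theorem}[Lower bound for the affine integrand]\label{thm:lower}
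Let $1\ge\bar\omega_0\ge\bar\omega_1\ge\cdots$ tend to zero, and suppose that $\mathsf s_n=\sum_{j<n}\bar\omega_j\to\infty$. There is a continuum model with $d=2$ and $m=d_0=T=1$ that has the following property. For every $N=2^n\ge2$ and every $\varepsilon\in[\bar\omega_n+N^{-1},1]$, there is an $N$-agent model such that Assumption~\ref{ass:main} holds with $L=3$ and $c_R=1$,
\[
\max\{\omega_j(\Sigma),\omega_j(\Sigma^N)\}\le\bar\omega_j\quad(j\ge0),\qquad e_N\le3\varepsilon,\qquad\Lambda_N\le1+\mathsf s_n,
\]
and
\begin{equation}\label{eq:lower}
\Big(\E\int_0^1\|Z_t^{Y,N}-Z_t^Y\|^2dt\Big)^{1/2}\ge\varepsilon\Big(\frac{\mathsf s_n}{768}-1\Big).
\end{equation}
In particular, for all large $n$ the left-hand side is at least a universal positive multiple of $e_N\Lambda_N$.
\end{Theorem}

\begin{proof}
In both models we take $H=I_2$ and $R=1$. The volatilities are $\Sigma=(0,\sigma)^\top$ and $\Sigma^N=(0,\sigma^N)^\top$, and the finite model has a terminal kernel $G^{H,N}$. All other data vanish. The continuum solution then has $K=I_2$, $\bar K=0$, $Y=0$ and $Z^Y=0$.

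\medskip
\noindent\textit{Step 1: the volatility.} Let $\rho_j$ be the largest integer power of $2$ not exceeding $\bar\omega_j$, and put $\beta_k=(\rho_k^2-\rho_{k+1}^2)^{1/2}$. Then $\sum_{k\ge j}\beta_k^2=\rho_j^2$. We have $\beta_k\le\rho_k$, and the indices with $\beta_k\ne0$ correspond to distinct values of $\rho_k$. Hence $\sum_k\beta_k\le2$. Set $\beta_k^N=\beta_k$ for $k<n-1$ and $\beta_{n-1}^N=\rho_{n-1}$, so that
\[
\sum_{k=j}^{n-1}(\beta_k^N)^2=\rho_j^2,\qquad j<n.
\]

There are $2^k$ Walsh functions in the range of $\sP_{2^{k+1}}-\sP_{2^k}$. We index them as $\mathsf w_S$, where $S$ runs over the dyadic intervals $[i2^{-k},(i+1)2^{-k})$ of $[0,1)$. All these functions are orthonormal and take the values $\pm1$. Let $S_k(s)$ be the dyadic interval of length $2^{-k}$ that contains the time $s$. Define
\[
\sigma_s=\sum_{k\ge0}\beta_k\sin(\pi2^ks)\,\mathsf w_{S_k(s)},\qquad
\sigma_s^N=\sum_{k<n}\beta_k^N\sin(\pi2^ks)\,\mathsf w_{S_k(s)},
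\]
with $\sigma_1=\sigma_1^N=0$. Both are deterministic, bounded by $3$ and continuous in $s$. Their label moduli are at most $\rho_j\le\bar\omega_j$. Moreover, $\sigma_s^N$ is a step function on $N$ cells with $\|\sigma_s^N\|\le1$, and so $\Lambda_N\le1+\mathsf s_n$. Since $0\le\rho_{n-1}-\beta_{n-1}\le\rho_n$, we have $\delta_N\le\sqrt2\,\bar\omega_n$.

\medskip
\noindent\textit{Step 2: the terminal kernel.} Let $r_i$ be the sign of $W_{ih}^0-W_{(i-1)h}^0$. Set $r=\sum_ir_i\mathbf 1_{I_i}$ and $x_s=\E_sr$. Then $\|r\|=1$ and $\E r=0$. Writing $a\otimes b$ for the kernel $a(u)b(v)$, define the scalar step kernel
\[
\mathcal X=\int_0^1x_s\otimes\sigma_s^N\,dW_s^0.
\]
Let $\mathcal U=\lim_{\eta\downarrow0}\mathcal X(\eta+\mathcal X^*\mathcal X)^{-1/2}$ be its polar factor. This is an $\mathcal F_1^0$-measurable step kernel. It satisfies $\|\mathcal U\|_\op\le1$ and $\langle\mathcal U,\mathcal X\rangle_\HS=\|\mathcal X\|_{\mathrm{tr}}$, where $\|\cdot\|_{\mathrm{tr}}$ is the trace norm. We take
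\[
G^{H,N}=\varepsilon\begin{pmatrix}0&\mathcal U\\ \mathcal U^*&0\end{pmatrix}.
\]
Then $H^N+G^{H,N}\succeq0$, and $e_N\le\sqrt2\,\bar\omega_n+\varepsilon+h\le3\varepsilon$.

Write $\mathcal U=\E\,\mathcal U+\int_0^1\mathcal Z_s\,dW_s^0$. The drivers $f^N,\Psi^N,g^N$ vanish, so $K_t^N+\bar K_t^N=I_2+\E_tG^{H,N}$ on step functions. By \eqref{eq:fin}, the first coordinate of $\int_0^1Z^{Y,N}dW^0$ differs from $\varepsilon\int_0^1\mathcal Z_s\sigma_s^Nds$ by a deterministic function. Pairing it with $r$ and using It\^o's isometry, we obtain
\begin{equation}\label{eq:trace}
\Big(\E\int_0^1\|Z_s^{Y,N}\|^2ds\Big)^{1/2}\ge\varepsilon\,\E\int_0^1\langle x_s,\mathcal Z_s\sigma_s^N\rangle\,ds
=\varepsilon\,\E\langle\mathcal U,\mathcal X\rangle_\HS=\varepsilon\,\E\|\mathcal X\|_{\mathrm{tr}}.
\end{equation}

\medskip
\noindent\textit{Step 3: reduction to a Gaussian operator.} Let $\underline s=h\lfloor s/h\rfloor$. For $s$ in the interior of $I_i$, we have $x_s=r\mathbf 1_{[0,\underline s]}+\E_s[r_i]\mathbf 1_{I_i}$. Summing over the cells gives
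\[
\mathcal X=r\,\mathcal G+\sum_i\mathbf 1_{I_i}\otimes\int_{I_i}\E_s[r_i]\,\sigma_s^N\,dW_s^0,\qquad
\mathcal G=\int_0^1\mathbf 1_{[0,\underline s]}\otimes\sigma_s^N\,dW_s^0.
\]
Each of the $N$ rank-one terms has expected trace norm at most $\sqrt h\cdot\sqrt h$. Multiplication by $r$ is unitary. Therefore
\begin{equation}\label{eq:gauss}
\E\|\mathcal X\|_{\mathrm{tr}}\ge\E\|\mathcal G\|_{\mathrm{tr}}-1.
\end{equation}

\medskip
\noindent\textit{Step 4: singular values at each scale.} Fix $j<n$. For a dyadic interval $S$ of length $2^{-j}$, let $\mathsf h_S$ be its normalized Haar function and let $\phi_S(s)=\int_0^s\mathsf h_S$. The function $s\mapsto\phi_S(\underline s)$ vanishes outside $S$. Hence
\[
\gamma_S:=(1-\sP_{2^j})\mathcal G^*\mathsf h_S
=\sum_{k=j}^{n-1}\beta_k^N\sum_{S'\subset S,\ |S'|=2^{-k}}\mathsf w_{S'}\int_{S'}\phi_S(\underline s)\sin(\pi2^ks)\,dW_s^0.
\]
For different $S$ of length $2^{-j}$, these vectors involve different Walsh functions. They are therefore orthogonal for every realization of the noise.

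The midpoint of $S$ is a grid point, so $|\phi_S(\underline s)|\ge|S|^{1/2}/4$ on the third quarter of $S$. On that quarter, $\sin^2(\pi2^ks)$ is at least $1/2$ if $k=j$, and has mean $1/2$ if $k>j$. Thus
\[
\E\|\gamma_S\|^2\ge\rho_j^2\cdot\frac{|S|}{16}\cdot\frac{|S|}{8}=2\tau_j^2,\qquad\tau_j:=\frac{2^{-j}\rho_j}{16}.
\]
The vector $\gamma_S$ is centered Gaussian, so $\E\|\gamma_S\|^4\le3(\E\|\gamma_S\|^2)^2$. The Paley--Zygmund inequality gives $\mathbb P(\|\gamma_S\|\ge\tau_j)\ge1/12$.

Let $\nu_j$ be the number of intervals $S$ of length $2^{-j}$ with $\|\gamma_S\|\ge\tau_j$, so that $\E\nu_j\ge2^j/12$. On the span of the corresponding Haar functions, $\|\mathcal G^*y\|\ge\tau_j\|y\|$. Hence $\mathcal G$ has at least $\nu_j$ singular values that are at least $\tau_j$. Since $\tau_{j+1}\le\tau_j/2$, the intervals $(\tau_j/2,\tau_j]$ are disjoint. Writing $s_i(\mathcal G)$ for the singular values, we get
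\[
\E\|\mathcal G\|_{\mathrm{tr}}=\E\int_0^\infty\#\{i:s_i(\mathcal G)\ge a\}\,da
\ge\sum_{j<n}\frac{\tau_j}{2}\,\E\nu_j\ge\frac1{384}\sum_{j<n}\rho_j\ge\frac{\mathsf s_n}{768}.
\]
Together with \eqref{eq:trace} and \eqref{eq:gauss}, this proves \eqref{eq:lower}.
\end{proof}

\begin{Corollary}[Dini threshold]\label{cor:dini}
Let $(\bar\omega_j)$ be a non-increasing sequence in $(0,1]$ that tends to zero. The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] $\sum_j\bar\omega_j<\infty$.
\item[\textup{(ii)}] For every continuum model and every sequence of finite models satisfying Assumption~\ref{ass:main}, $e_N\to0$, and $\omega_j(\Sigma^N)\le\bar\omega_j$ for all $j$, we have $\E\int_0^T\|Z_t^{Y,N}-Z_t^Y\|^2dt\to0$. Here $N$ may run through any increasing sequence of integers.
\end{enumerate}
\end{Corollary}

\begin{proof}
Under (i), $\Lambda_N$ is bounded, and \eqref{eq:T3} gives (ii). If (i) fails, apply Theorem~\ref{thm:lower} for large $n$ with $\varepsilon=\bar\omega_n+2^{-n}+\mathsf s_n^{-1/2}$. Then $e_N\to0$, while the right-hand side of \eqref{eq:lower} tends to infinity.
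\end{proof}

\begin{Remark}[The logarithm for bounded kernels]
By Corollary~\ref{cor:sampled}(ii), this divergence requires finite kernels that are unbounded in $L^2$. For bounded kernels a logarithmic loss can still occur. Repeat Steps~2--4 with $\beta_{n-1}^N=1$, all other $\beta_k^N$ equal to zero, $\rho_j=1$ for $j<n$, $\sigma=\sigma^N$ and $\varepsilon=1/N$. Then $\|G^{H,N}\|_\infty\le\sqrt2$, $\delta_N=0$ and $e_N\le2/N$. The left-hand side of \eqref{eq:lower} is at least $N^{-1}((\log_2N)/384-1)$. In this variant the continuum model depends on $N$, but the constants of Assumption~\ref{ass:main} do not.
\end{Remark}

\section{Convergence of the optimal trajectories and value functions}\label{sec:paths}

The feedback laws and the values do not contain $Z^Y$ or $Z^\lambda$ explicitly, so their rates do not involve $\Lambda_N$.

Let $X$ be the continuum optimal state, and let $(X^N,\alpha^N)$ be the finite optimal pair. We use the cellwise coupling of \cite[Section~10]{Ahmed}. Let $(\upsilon_i,\widetilde\xi^i)$, $i\le N$, be independent pairs, the $i$-th having the law of $(\upsilon,\xi)$ given $\upsilon\in I_i$. These pairs and $\xi^N$ are jointly independent of the Brownian motions. Let $(\widetilde X^i,\widetilde\alpha^i)$ solve the continuum closed-loop equation with label $\upsilon_i$, initial state $\widetilde\xi^i$, private noise $W^i$ and the given mean field $\bar X$. Conditionally on $\mathcal F_t^0$, the variables $\widetilde X_t^i$ are independent, and their vector of means is $\sP_N\bar X_t$. Put
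\[
\varepsilon_\xi^2=\E\|\xi^N-\widetilde\xi\|^2,\qquad
\theta_t=\operatorname*{ess\,sup}_{u\in I}\E[|X_t|^2\mid\mathcal F_t^0,\upsilon=u],\qquad
\bar\theta=\theta_0+\E\int_0^T\theta_t\,dt.
\]

\begin{Theorem}[States, controls and values]\label{thm:paths}
Suppose that Assumption~\ref{ass:main} holds and that $\bar\theta<\infty$. Then
\begin{align}
\E\sup_{t\le T}\|X_t^N-\widetilde X_t\|^2+\E\int_0^T\|\alpha_t^N-\widetilde\alpha_t\|^2dt&\le c\,\varepsilon_\xi^2+c(1+\bar\theta)(e_N^2+N^{-1}),\label{eq:P1}\\
|\mathcal V^N(\xi^N)-\mathcal V(\xi)|&\le c(1+\bar\theta)(e_N+\varepsilon_\xi+\varepsilon_\xi^2).\label{eq:P2}
\end{align}
\end{Theorem}

\begin{proof}
\noindent\textit{Step 1: closed-loop coefficients.} The continuum optimal control, drift and private diffusion each have the form $(aX+G\bar X+\beta)(\upsilon)$. Here $a$, $G$ and $\beta$ are pointwise bounded, by Lemma~\ref{lem:pointwise}. Their finite counterparts have the form $a^NX^N+G^NX^N+\beta^N$, with $\|a^N\|_\infty+\|G^N\|_\op\le c$. We change one factor at a time as in Lemma~\ref{lem:drivers}, now with $\bar K$ in place of $\Po\bar K$, and use \eqref{eq:T1}. This gives the deterministic bound
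\[
\|\Delta a\|+\|\Delta G\|_\op+\|\Delta\beta\|\le ce_N.
\]
Since $G^N=\sP_N(\Delta G)\sP_N+\sP_NG\sP_N$, we also have $\|G^N\|_\HS\le c(\sqrt N\,e_N+1)$.

\medskip
\noindent\textit{Step 2: trajectories.} For agent $i$, the finite expression minus that of the copy equals
\begin{align*}
&\big((a^N+G^N)(X^N-\widetilde X)\big)_i+\big(G^N(\widetilde X-\sP_N\bar X)\big)_i\\
&\qquad+\Delta a(\upsilon_i)\widetilde X^i+(\Delta G\,\bar X)(\upsilon_i)+\Delta\beta(\upsilon_i).
\end{align*}
We square, average over $i$ and apply $\E_t$. By conditional independence, the second term contributes at most $h\theta_t\|G^N\|_\HS^2\le c\,\theta_t(e_N^2+h)$. The last three terms contribute at most $c(1+\theta_t)e_N^2$, because $\upsilon_i$ is uniform on $I_i$ and $\|\bar X_t\|^2\le\theta_t$. The total is at most
\[
c\,\E_t\|X_t^N-\widetilde X_t\|^2+c(1+\theta_t)(e_N^2+h).
\]
The common-noise volatilities contribute at most $\delta_N^2$. The Burkholder--Davis--Gundy and Gr\"onwall inequalities give the state estimate in \eqref{eq:P1}. The same decomposition then gives the control estimate.

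\medskip
\noindent\textit{Step 3: values.} We use the formulas of Proposition~\ref{prop:known}. Replacing $\xi^N$ by $\widetilde\xi$ changes $\mathcal V^N$ by at most $c\,\varepsilon_\xi(1+\theta_0^{1/2}+\varepsilon_\xi)$. The $\widetilde\xi^i$ are independent and $\bar K_0^N$ vanishes on $\mathcal D_N$, so $\E\langle\widetilde\xi,\bar K_0^N\widetilde\xi\rangle=\langle\bar X_0,\bar K_0^N\bar X_0\rangle$. Hence
\[
|\mathcal V^N(\widetilde\xi)-\mathcal V(\xi)|\le\theta_0\big(\|\Delta K_0\|+\|\Delta\bar K_0\|_\op\big)+2\theta_0^{1/2}\|\Delta Y_0\|+|\Delta q_0|,
\]
and \eqref{eq:T1} gives \eqref{eq:P2}.
\end{proof}

\begin{Remark}[Moment assumptions]
The trajectory estimates of \cite{Ahmed} use a random variable $\Theta_*$ that dominates $\theta$. Apart from the initial error, they give a squared error $O(r_N^{2(p-1)/p})$ when $\Theta_*\in L^p$ with $p>1$, and $O(r_N^2)$ when $\Theta_*$ is bounded. Since $e_N^2+N^{-1}\le cr_N^2$, estimate \eqref{eq:P1} gives the latter order as soon as $\Theta_*\in L^1$.
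\end{Remark}

\section{Conclusion}

Under Assumption~\ref{ass:main}, the error in the backward components is controlled linearly by $1/N$, the $L^2$ error of the local coefficients and the operator-norm error of the kernels. The affine and scalar integrands satisfy the same bound up to a Dini factor, and for the affine integrand this factor is optimal in the worst case. We have not determined whether it is also needed for the scalar integrand. Nor do we treat a common-noise volatility that depends on the state or the control. In that case the integrands enter the quadratic equations, and Step~1 of the proof of Theorem~\ref{thm:main} would need a different argument.

\appendix

\section{Proof of Lemma~\ref{lem:carleson}}\label{app:carleson}

By homogeneity we may assume that $\mu=1$. Let $\mathsf A_t=\E_t\int_t^T\zeta_s^*\zeta_s\,ds$. This process is continuous in the Hilbert--Schmidt norm, and $0\preceq\mathsf A_t\preceq1$. As in \cite{NPTV,CT}, we prove an estimate with a parameter $z>0$ and then extrapolate to $z=0$.

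\medskip
\noindent\textit{Step 1: resolvent estimate.} Let $y_s=(1+z\mathsf A_s)^{-1}x_s$ and
\[
\mathcal B_s=\langle x_s,y_s\rangle=\max_y\big\{2\langle x_s,y\rangle-\langle y,(1+z\mathsf A_s)y\rangle\big\}.
\]
Then $0\le\mathcal B_s\le\|x_s\|^2$. For $s<s'$, we test the maximum at time $s'$ with $y_s$. Since $\E_s\mathsf A_{s'}=\mathsf A_s-\E_s\int_s^{s'}\zeta_r^*\zeta_r\,dr$, this gives
\[
\E_s\mathcal B_{s'}\ge\mathcal B_s+z\,\E_s\int_s^{s'}\|\zeta_ry_s\|^2dr.
\]
We sum over a partition of $[0,T]$ and let its mesh tend to zero. The process $y$ is continuous, so Fatou's lemma yields
\begin{equation}\label{eq:resolvent}
\E\int_0^T\|\zeta_s(1+z\mathsf A_s)^{-1}x_s\|^2ds\le z^{-1}\,\E\|x_T\|^2.
\end{equation}

\medskip
\noindent\textit{Step 2: extrapolation.} Put $t_i=i-\frac12$ for $i\ge1$, and $z_i=(t_i/n)^2\le1$ for $i\le n$. Partial fractions give
\begin{equation}\label{eq:partial}
1=\sum_{i=1}^n\frac{\kappa_i}{1+z_ia}+\mathcal R(a),\qquad
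\mathcal R(a)=\prod_{i=1}^n\frac{z_ia}{1+z_ia},\qquad
\kappa_i=\prod_{j\le n,\ j\ne i}\Big(1-\frac{t_i^2}{t_j^2}\Big)^{-1}.
\end{equation}
For $a\in[0,1]$ we have $0\le\mathcal R(a)\le2^{-n}$. Differentiating $\cos(\pi t)=\prod_{j\ge1}(1-t^2/t_j^2)$ at $t_i$ gives
\[
\prod_{j\ge1,\ j\ne i}\Big|1-\frac{t_i^2}{t_j^2}\Big|=\frac{\pi t_i}{2}.
\]
The factors with $j>n$ lie in $(0,1)$. Hence $|\kappa_i|\le2/(\pi t_i)$, and
\[
\sum_{i=1}^n|\kappa_i|\,z_i^{-1/2}\le\frac{2n}{\pi}\sum_{i\ge1}t_i^{-2}=\pi n.
\]

\medskip
\noindent\textit{Step 3: conclusion.} Applying \eqref{eq:partial} to the operator $\mathsf A_s$, we obtain
\[
\zeta_sx_s=\sum_{i=1}^n\kappa_i\,\zeta_s(1+z_i\mathsf A_s)^{-1}x_s+\zeta_s\mathcal R(\mathsf A_s)x_s.
\]
By \eqref{eq:resolvent}, the sum has $L^2(dt\otimes d\mathbb P)$ norm at most $\pi n\,(\E\|x_T\|^2)^{1/2}$. The last term is bounded by $2^{-n}\|\zeta_s\|_\HS\|x_s\|$. By Lemma~\ref{lem:tools}(c), its $L^2(dt\otimes d\mathbb P)$ norm is at most $2^{1-n}b\,(\E\|x_T\|^2)^{1/2}$. \qed

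\end{document}
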